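# Optimal Controller Libraries for Model-Based Meta Reinforcement Learning: A Threshold in the Grid Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstraction-based meta reinforcement learning trains a library of local controllers before the task is known. Once a reach-avoid task is revealed, it assigns one controller to each cell of a state partition. One might expect expressive local controllers to permit a coarse partition. This paper determines what coarsening costs for a class of nonlinear systems with Gaussian noise. For every grid size $\delta$, we find, up to constant factors, the logarithm of the number of controllers per cell needed to be $\varepsilon$-optimal for all tasks and initial states. This number is polynomial in $1/\varepsilon$ if and only if $\delta=O(\varepsilon)$, the scale at which constant inputs already suffice. For a random initial state, the threshold is $\delta=O(\sqrt\varepsilon)$, which is again the scale at which constant inputs suffice. A quasi-polynomial library suffices at every grid size. For a wheeled robot, the optimal worst-case library has size $\exp\Theta(\log^{3/2}(1/\varepsilon))$ whenever $\delta=\varepsilon^b$ with $0<b<1$.

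## I. INTRODUCTION

Meta reinforcement learning seeks agents that can handle tasks they did not meet in training. Sun, Fatnassi, Santa Cruz, and Shoukry [1] gave an architecture with formal guarantees for reach-avoid tasks, which was extended to temporal logic in [2]. The state space is divided into cells of size $\delta$, and a library of neural networks is trained for each cell. At runtime, a selection algorithm activates one network per cell and time step. The resulting bound on the optimality gap is linear in $\delta$ and in the mesh of a grid of feedback gains.

That bound would be no worse if each network were replaced by a constant input. It therefore leaves a basic question open: *can a moderately sized library of expressive local controllers make up for a coarse partition?*

Earlier work treats neighboring questions. Parr [3] and Hauskrecht et al. [4] build caches of local policies for regions of a finite Markov decision process by discretizing the values of the exit states. Preiss and Sukhatme [5] and Cho et al. [6] count the controllers needed to cover a finitely parameterized family of tasks, without switching between cells. Saldi, Linder, and Yüksel [7] show that $M$ input values in $\mathbb R^m$ lose $O(M^{-1/m})$ in Lipschitz models, and Miao [8] obtains a loss quadratic in the input mesh for scalar diffusions. In both of these works, the input is chosen from the exact state. To our knowledge, no earlier result gives a lower bound, in terms of the grid size, on a library of arbitrary local controllers.

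We show that the answer is negative and determine the trade-off. Let $M$ be the least number of controllers per cell that gives a gap of at most $\varepsilon$ for every task and initial state. For systems with $m$ inputs that act on positions through headings or velocities, we prove
$$\log M\asymp \log(1/\varepsilon)\,\min\{(1+\delta/\varepsilon)^{m/2},\,D\},$$
where $D$ is an explicit polylogarithmic quantity that tends to infinity. Thus, a polynomial library can coarsen the grid required by constant inputs only by a constant factor. The same conclusion holds when the gap is averaged over initial states. The lower bounds apply to every system in the class, every horizon, and all measurable controllers, and they use only tasks without obstacles.

## II. PROBLEM FORMULATION

### A. Notation

Let $|\cdot|$ be the Euclidean norm and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Write $[A]=\{1,\dots,A\}$. The letters $c,C$ denote positive constants that may change between lines. They depend only on the system and the initial set, and never on the accuracy, partition, task, or horizon. We write $a\asymp a'$ if $ca'\le a\le Ca'$. Throughout, $\varepsilon$ is smaller than a constant and $L=\log(1/\varepsilon)$.

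### B. Dynamical Model

The state is $x=(p,\theta)\in\mathcal X=\Omega\times\Theta$. The position $p$ lies in $\Omega=\prod_{i=1}^d[0,\ell_i]$. The actuated variable $\theta$ lies in $\Theta=\mathbb T^m$ (headings) or $\Theta=\mathbb R^m$ (velocities). We assume $1\le m\le d$ and put $n=d+m$. Inputs lie in a compact box $\mathcal U\subset\mathbb R^m$, and
$$x^{(t+1)}\sim\mathcal N\big(F(x^{(t)},u^{(t)}),\sigma^2I\big),\qquad F(x,u)=\big(f(x),g(x,u)\big),\tag{1}$$
with $\sigma>0$ and angles taken modulo $2\pi$. This is the Gaussian model of [1, Sec. VI-B], specialized to constant variance and positions that are not directly actuated.

Fix a compact box $\mathcal X_0\subseteq\mathcal X$ of initial states. We assume that $F$ has bounded continuous derivatives of orders one to three. We also assume that, at some interior point $(x^\circ,u^\circ)$ of $\mathcal X_0\times\mathcal U$, the matrix $\partial_xf$ has rank $d$ and $\partial_ug$ is invertible.

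### C. Task and Specification

Fix a horizon $H\ge1$. A task consists of disjoint Borel sets $G,O\subseteq\mathcal X$, the goal and the obstacles. A trajectory succeeds if it enters $G$ at a time in $\{1,\dots,H\}$ and lies in $\mathcal X\setminus O$ at all earlier positive times. Let $V^\Psi(x)$ be the success probability from $x$ under a control law $\Psi$, and let $V^*(x)$ be its optimal value.

The framework of [1] also filters controllers by a worst-case safety test. We do not model that test. It discards nothing when $O=\emptyset$, as in all of our lower bounds.

### D. Main Problem

For $0<\delta\le1$, a *$\delta$-partition* divides $\mathcal X$ into boxes, called cells, with side lengths in $[\delta/2,\delta]$. The center of a cell $q$ is $x_q$.

**Definition II.1.** A *library* is a collection of Borel maps $\mathcal X\to\mathcal U$. A *composite* is a map that agrees on each cell with one member of the library. A *composed controller* applies one composite at each time step.

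A library of size $M$ amounts to a list of $M$ local controllers for each cell. Let $\|\cdot\|_\infty$ and $\|\cdot\|_1$ be the supremum and the mean of the absolute value over $\mathcal X_0$. We call $\|V^*-V^\Psi\|_s$ the *worst-case gap* if $s=\infty$ and the *mean gap* if $s=1$.

**Problem II.2.** Given a $\delta$-partition and $s\in\{1,\infty\}$, find the least size $M_s$ of a library such that every task has a composed controller $\Psi$ with $\|V^*-V^\Psi\|_s\le\varepsilon$.

Clearly $M_1\le M_\infty$. The answer is expressed through
$$k=\begin{cases}\sqrt L,&\Theta=\mathbb T^m,\\ L/\log L,&\Theta=\mathbb R^m,\end{cases}\qquad \kappa=1+\frac{L}{\log(L/\delta)},\qquad D=k^m\kappa^d.\tag{2}$$

## III. FRAMEWORK

### A. Overview

We first reduce Problem II.2 to one-step decisions. The payoff of such a decision is a bounded function smoothed by the noise. On the set reachable from one cell, it has about $D$ significant coefficients, each requiring $O(L)$ bits. Section IV builds libraries from this description and from a second one suited to small cells.

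Section V constructs payoffs with many local maxima of nearly equal height. Different parts of one cell favor different maxima, and the location of each maximum carries $cL$ independent bits. A local controller must store many of these locations at once. Section VI states the resulting theorems. All proofs are in the appendix.

### B. Reduction to One Step

Let $\varphi$ be the noise density, and put
$$Kv(y)=\int_{\mathcal X}v(x')\varphi(x'-y)\,dx',\qquad \mathcal K=\{Kv:0\le v\le1\}.$$
Since $\Omega$ is bounded, $\rho=\sup K1<1$. The reach-avoid recursion [9] starts from $S_H=0$ and reads
$$V_t=\mathbf 1_G+\mathbf 1_{\mathcal X\setminus(G\cup O)}S_t,\qquad Q_{t-1}=(KV_t)\circ F,\qquad S_{t-1}=\max_uQ_{t-1}(\cdot,u).\tag{3}$$
It gives $V^*=S_0$. For a continuous payoff $w$ on $\mathbb R^d\times\Theta$, define the *loss*
$$\Delta_w(x,u)=\max_{u'\in\mathcal U}w(F(x,u'))-w(F(x,u)),$$
and write $\Delta_w^\pi(x)=\Delta_w(x,\pi(x))$.

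**Lemma III.1.** If every $w\in\mathcal K$ has a composite $\pi$ with $\Delta_w^\pi\le\eta$ on $\mathcal X$, then every task can be solved with worst-case gap at most $C\eta$. If instead $\int_B\Delta_w^\pi\le\eta$ for all boxes $B\subseteq\mathcal X$ with sides at most one, the same holds for the mean gap.

For the converse, we must prescribe the payoff of the first decision, although the same goal governs all later decisions.

**Lemma III.2.** Let $v:\mathcal X\to[\rho,1]$ be Borel and let $\eta>0$. There is a task with $O=\emptyset$, whose goal is a finite union of boxes, such that $|Q_0-(Kv)\circ F|\le\eta$ on $\mathcal X_0\times\mathcal U$.

Put $\alpha_0=\min_i\ell_i/(4\sigma^2)$. Call a real-valued finite sum
$$W(p,\theta)=\sum c_{\alpha,\xi}\,e^{\alpha\cdot p+\mathrm i\xi\cdot\theta}$$
*admissible* if $\alpha\in[0,2\alpha_0]^d$ and $\xi\in\mathbb R^m$, with $\xi\in\mathbb Z^m$ when $\Theta=\mathbb T^m$. Its norm is $\|W\|_*=\sum|c_{\alpha,\xi}|e^{\sigma^2|\xi|^2}$.

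**Lemma III.3.** Suppose that a library solves every task without obstacles with $\|V^*-V^\Psi\|_s\le\eta$. Then every admissible $W$ has a composite $\pi$ with $\|\Delta_W^\pi\|_s\le C\|W\|_*\,\eta$.

## IV. CONSTRUCTION OF THE LIBRARIES

### A. Constant Inputs

The baseline library consists of the points of a product grid in $\mathcal U$ that includes the endpoints of every coordinate interval. The quadratic dependence on its mesh comes from first-order optimality, as in [8].

**Proposition IV.1.** With mesh $\eta$, this library achieves worst-case gap $C(\delta+\eta^2)$ and mean gap $C(\delta^2+\eta^2)$.

### B. Switching Between a Few Inputs

On a somewhat larger cell, a controller stores a short list of inputs and chooses among them by comparing affine scores. We bound the length of the list by adapting Dudley's polytope approximation [10], using Minty's parameterization of monotone sets [11].

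**Proposition IV.2.** If $\delta\le\varepsilon^{2/3}$, then $\log M_\infty\le CL(1+\delta/\varepsilon)^{m/2}$.

### C. Greedy Controllers

For an arbitrary cell, we discretize the possible payoffs and store a greedy controller for each. This is the caching idea of [3], [4], combined with an anisotropic version of the entropy estimates for Gaussian kernels [12].

**Proposition IV.3.** For every $\delta$, we have $\log M_\infty\le CLD$.

## V. CONSTRUCTION OF THE HARD TASKS

### A. Local Coordinates

Take $g(x^\circ,u^\circ)$ as the origin of $\Theta$. The inverse function theorem gives a closed cube $\mathcal X^\circ\subseteq\mathcal X_0$ centered at $x^\circ$ and a constant $r_0\in(0,1/2]$ with two properties.

First, $g(x,\mathcal U)\supseteq[0,\arcsin r_0]^m$ for all $x\in\mathcal X^\circ$. We set $z_i(\theta)=\sin(\theta_i)/r_0$, so every value $z\in[0,1]^m$ is attainable from $\mathcal X^\circ$.

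Second, $f$ and $m$ suitable state coordinates form a diffeomorphism near $\mathcal X^\circ$. Let $f_{\le r}$ denote the first $r$ components of $f$. If a box $B\subseteq\mathcal X^\circ$ has center $x_B$ and sides at least $\lambda$, its image contains a ball of radius $2c_0\lambda$ about the image of $x_B$. Hence
$$\operatorname{vol}\{x\in B:f_{\le r}(x)\in Z\}\ge c\lambda^{n-r}\operatorname{vol}Z\tag{4}$$
for every Borel set $Z\subset\mathbb R^r$ within distance $c_0\lambda$ of $f_{\le r}(x_B)$.

### B. Payoffs with Many Maxima

For integers $h,A\ge1$, let $I=\{0,\dots,h-1\}^m$. For $j\in I$ and $a\in[A]$, define
$$z^{j,a}=\frac jh+\frac{a}{10Ah^m}(1,0,\dots,0),\qquad \theta^{j,a}=\arcsin(r_0z^{j,a}),$$
with the arcsine taken coordinatewise. A *word* $\omega\in[A]^I$ selects one point for each $j$.

**Lemma V.1.** There are numbers $\Lambda(h)\ge100mh^m$, with $\log\Lambda(h)\le Ch^2$ for $\Theta=\mathbb T^m$ and $\log\Lambda(h)\le Ch\log(2h)$ for $\Theta=\mathbb R^m$, such that the following holds. For every $A$ and $\omega$, there is an admissible function $P_\omega(\theta)\ge0$ that vanishes at all $\theta^{j,\omega_j}$ and satisfies
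$$\|P_\omega\|_*\le\Lambda(h),\qquad \min_j|z(\theta)-z^{j,\omega_j}|\le\Lambda(h)\sqrt{P_\omega(\theta)}\quad\text{on }g(\mathcal X^\circ\times\mathcal U).$$

We now let the position decide which zero is best. Choose $\Lambda\ge\Lambda(h)$ and $r\in\{1,m\}$, and set
$$\tau=\Lambda^{-10},\qquad A=\lfloor\Lambda^2\rfloor,\qquad \mu=h^{-m/r}.$$
Let $Rz=z$ if $r=m$, and $Rz=\sum_ih^{1-i}z_i$ if $r=1$. In both cases, the points $Rj/h$ are $\mu$-separated. For a base point $\bar p\in f_{\le r}(\mathcal X^\circ)$, put $y(p)=(e^{\alpha_0(p_i-\bar p_i)}-1)_{i\le r}$ and
$$W_\omega(p,\theta)=-P_\omega(\theta)/\Lambda+2y(p)\cdot Rz(\theta)-\tau|Rz(\theta)|^2.\tag{5}$$
This payoff is admissible, and $\|W_\omega\|_*\le C$. Define *test sets* and *target sets* by
$$Z_j=\{p\in\mathbb R^r:|y(p)/\tau-Rj/h|\le\mu/10\},\qquad T_{j,a}=\{\theta:|z(\theta)-z^{j,a}|\le\Lambda^{-3}\}.$$
The test sets are disjoint, lie within $C\tau$ of $\bar p$, and have volume at least $c\tau^rh^{-m}$. For fixed $j$, the target sets are disjoint because $1/(10Ah^m)\ge10\Lambda^{-3}$.

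**Lemma V.2.** If $x\in\mathcal X^\circ$, $f_{\le r}(x)\in Z_j$, and $g(x,u)\notin T_{j,\omega_j}$, then $\Delta_{W_\omega}(x,u)\ge\tau\mu^2/5$.

### C. Counting Controllers

**Lemma V.3.** Let $E_1,\dots,E_J\subset\mathcal X$ be disjoint Borel sets of volume $\nu>0$. For each $j$, let $T_{j,1},\dots,T_{j,A}$ be disjoint Borel subsets of $\Theta$, where $A\ge256$. Given $\omega\in[A]^J$, say that $\pi$ *misses* at $x\in E_j$ if $g(x,\pi(x))\notin T_{j,\omega_j}$. If a library has at most $A^{J/4}$ members, then for at least half of the words, every member misses on a set of volume at least $\nu J/2$.

## VI. THEORETICAL GUARANTEES

### A. Optimal Library Size

**Theorem VI.1.** For every horizon and every $\delta$-partition,
$$\log M_\infty\asymp L\,\min\{(1+\delta/\varepsilon)^{m/2},\,D\}.$$
If $\delta\le c\varepsilon$, then $M_\infty\asymp\varepsilon^{-m/2}$, and constant inputs attain this order.

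**Theorem VI.2.** For every horizon and every $\delta$-partition,
$$cL\min\{1+\delta/\sqrt\varepsilon,\,D\}\le\log M_1\le CL\min\{(1+\delta/\sqrt\varepsilon)^n,\,D\}.$$
If $\delta\le c\sqrt\varepsilon$, then $M_1\asymp\varepsilon^{-m/2}$, and constant inputs attain this order.

The two bounds of Theorem VI.2 match except in the polylogarithmic window $1\ll\delta/\sqrt\varepsilon\ll k^m$. We do not determine the order inside that window, but the threshold does not depend on it.

**Corollary VI.3.** As $\varepsilon\to0$, the size $M_\infty$ is polynomially bounded in $1/\varepsilon$ if and only if $\delta=O(\varepsilon)$. The size $M_1$ is polynomially bounded if and only if $\delta=O(\sqrt\varepsilon)$. Moreover,
$$\inf_\delta\delta^{-n}M_\infty\asymp\varepsilon^{-n-m/2},\qquad\inf_\delta\delta^{-n}M_1\asymp\varepsilon^{-(n+m)/2}.$$

The last two quantities count local controllers per unit volume of the state space.

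### B. Neural Networks and Goals Made of Cells

The preceding results allow discontinuous controllers. Restricting to ReLU networks affects the two gaps differently.

**Theorem VI.4.** (a) Theorem VI.2 remains valid for libraries of ReLU networks.

(b) Suppose that all members of a library are continuous on each cell. Whatever the size of the library, there is a task without obstacles on which every composed controller has worst-case gap at least $c\delta$.

For the model (1), the linear dependence on the grid size in [1, Theorem VI.2] therefore cannot be improved by any choice of networks.

The goals in Lemma III.2 may have features smaller than a cell. The next statement shows that the worst-case threshold persists without such features.

**Proposition VI.5.** Let $\Theta=\mathbb T^m$ and $n\ge3$, and fix $b>0$. For $\delta\le\varepsilon^b$, Theorem VI.1 remains valid when the tasks have no obstacles and their goals are unions of cells. The constants may then depend on $b$.

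## VII. RESULTS FOR A WHEELED ROBOT

The nominal robot model in [1], with speed $v_0$ and sampling period $t_0$, is
$$f(x)=p+t_0v_0(\cos\theta,\sin\theta),\qquad g(x,u)=\theta+t_0u.$$
With constant Gaussian noise, it satisfies our assumptions with $d=2$, $m=1$, and $\Theta=\mathbb T$. Theorem VI.1 gives the following orders, where $b\in(0,1)$ is fixed.

| Grid size | Controllers per cell |
|---|---|
| $\delta\le c\varepsilon$ | $M_\infty\asymp\varepsilon^{-1/2}$ |
| $\varepsilon\le\delta\le\varepsilon L$ | $\log M_\infty\asymp L\sqrt{\delta/\varepsilon}$ |
| $\varepsilon L\le\delta\le\varepsilon^b$ | $\log M_\infty\asymp L^{3/2}$ |
| $\delta\asymp1$ | $\log M_\infty\asymp L^{7/2}/(\log L)^2$ |

Refining the grid from $\varepsilon^{0.01}$ to $\varepsilon^{0.99}$ does not change the order of $\log M_\infty$. The drop to polynomial size occurs within the last logarithmic factor.

The bound in [1] calls for mesh $O(\varepsilon)$ in three state coordinates and four gain coordinates, which gives order $\varepsilon^{-7}$ pairs of cells and controller partitions. By Corollary VI.3, the optimal total for our model has order $\varepsilon^{-7/2}$ for the worst-case gap and $\varepsilon^{-2}$ for the mean gap.

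These statements are asymptotic, and their constants can be very large when the noise is small. The hard goals constrain the heading as well as the position, as the task definition in [1] permits.

## APPENDIX

Differentiating the Gaussian density produces Hermite polynomials. The Cauchy–Schwarz inequality therefore gives, for every multi-index $\beta$ of order $|\beta|$,
$$|\partial^\beta w|\le\sigma^{-|\beta|}\sqrt{\beta!}\qquad(w\in\mathcal K).\tag{6}$$
In particular, $w\circ F$ has uniformly bounded derivatives through order three. Maximizers over the compact set $\mathcal U$ can be chosen Borel in $x$.

### A. Proofs for Section III

*Proof of Lemma III.1.* At time $t$, use the composite $\pi_t$ associated with $w_t=KV_{t+1}$. Let $\mathcal E_t$ be the event that $x^{(1)},\dots,x^{(t)}\in\mathcal X\setminus(G\cup O)$. Subtracting the recursion for $V^\Psi$ from (3) and iterating gives
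$$V^*(x)-V^\Psi(x)=\sum_{t<H}\mathbb E_x\big[\mathbf 1_{\mathcal E_t}\Delta_{w_t}^{\pi_t}(x^{(t)})\big].\tag{7}$$
The first claim follows from $\Pr(\mathcal E_t)\le\rho^t$. Under the second hypothesis, summing the Gaussian density over unit boxes gives $K\Delta_{w_t}^{\pi_t}\le C\eta$. Each term with $t\ge1$ is then at most $C\rho^{t-1}\eta$, and the term with $t=0$ has mean at most $C\eta$. ∎

*Proof of Lemma III.2.* Let $\mathcal G=\{\gamma\in L^\infty(\mathcal X):0\le\gamma\le1\}$. This convex set is compact and metrizable in the weak-star topology. For $\gamma\in\mathcal G$, run (3) with $V_t^\gamma=\gamma+(1-\gamma)S_t^\gamma$. Indicator functions give the tasks without obstacles. We have $0\le S_t^\gamma\le\rho$ and
$$V_t^{\gamma'}-V_t^\gamma=(\gamma'-\gamma)(1-S_t^\gamma)+(1-\gamma')(S_t^{\gamma'}-S_t^\gamma).\tag{8}$$

Let $\gamma'\to\gamma$ along a sequence in $\mathcal G$, and suppose that $S_t^{\gamma'}\to S_t^\gamma$ pointwise, as holds for $t=H$. Apply $K$ to (8). The first term tends to zero pointwise by weak-star convergence, and the second by dominated convergence. By (6), the convergence is locally uniform. Backward induction shows that all $Q_t^{\gamma'}$ and $S_t^{\gamma'}$ converge locally uniformly.

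Consequently,
$$\gamma\longmapsto\frac{v-S_1^\gamma}{1-S_1^\gamma}\tag{9}$$
is continuous. It maps $\mathcal G$ into itself because $S_1^\gamma\le\rho\le v\le1$. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. A fixed point of (9) satisfies $V_1^\gamma=v$ almost everywhere, so $Q_0^\gamma=(Kv)\circ F$. Indicators of finite unions of boxes are weak-star dense in $\mathcal G$, and the continuity just proved completes the argument. ∎

*Proof of Lemma III.3.* Assume $W\neq0$. Fix a smooth nonzero function $\chi\ge0$ supported in $\Omega/2$, and put
$$v_{\alpha,\xi}(p,\theta)=e^{|p|^2/(2\sigma^2)}\chi(p-\sigma^2\alpha)\,e^{\sigma^2|\xi|^2/2}e^{\mathrm i\xi\cdot\theta}.$$
The choice of $\alpha_0$ ensures that this function is supported in $\mathcal X$. Direct integration gives $Kv_{\alpha,\xi}=\Gamma(p)e^{\alpha\cdot p+\mathrm i\xi\cdot\theta}$, where
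$$\Gamma(p)=(2\pi\sigma^2)^{-d/2}e^{-|p|^2/(2\sigma^2)}\int e^{p\cdot p'/\sigma^2}\chi(p')\,dp'>0.$$
For small $c$, the function
$$v=\frac{1+\rho}2+\frac c{\|W\|_*}\operatorname{Re}\sum c_{\alpha,\xi}v_{\alpha,\xi}$$
takes values in $[\rho,1]$ and is $C$-Lipschitz. Furthermore, $Kv$ equals $c\Gamma W/\|W\|_*$ plus a function of $p$ alone. Since $f$ does not depend on $u$, we obtain $\Delta_W\le C\|W\|_*\Delta_{Kv}$ on $\mathcal X_0\times\mathcal U$.

Take the task given by Lemma III.2 for $v$ and $\eta$, and a composed controller with gap at most $\eta$. If $\pi$ is its first composite, the first term of (7) gives $\Delta_{Kv}^\pi\le V^*-V^\Psi+2\eta$ on $\mathcal X_0$. The claim follows. ∎

### B. Proofs for Section IV

Fix $w\in\mathcal K$. Write $Q=w\circ F$, choose a maximizer $u(x)$, and let $S(x)=Q(x,u(x))$.

*Proof of Proposition IV.1.* Round $u(x)$ to a nearest grid point $\hat u(x)$. Coordinates at an endpoint do not move, and the partial derivatives of $Q$ in the other input coordinates vanish. Thus $Q(x,\hat u(x))\ge S(x)-C\eta^2$. With $e(x)=(\nabla_xQ)(x,u(x))$, Taylor's theorem gives, for $x,x'$ in a cell $q$,
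$$Q(x,\hat u(x'))\ge S(x')+e(x')\cdot(x-x')-C(\delta^2+\eta^2).$$
Since $S$ is Lipschitz and $e$ is bounded, the loss of $\hat u(x')$ is at most $C(\delta+\eta^2)$ throughout $q$.

Integrating in $x$ and averaging over $x'\in q$ shows that some grid point $\hat u$ satisfies
$$\int_q\Delta_w(x,\hat u)\,dx\le\int_qe(x)\cdot(x-x_q)\,dx+C(\delta^2+\eta^2)\operatorname{vol}q.\tag{10}$$
We also have $S(x)\ge S(x')+e(x')\cdot(x-x')-C|x-x'|^2$. Adding this inequality to the one with $x,x'$ exchanged shows that $e_i+2Cx_i$ is nondecreasing along lines parallel to axis $i$. Hence $e_i$ has total variation at most $C$ on any such segment of bounded length.

On the intersection of one such line with $q$, the function $x_i-(x_q)_i$ has integral zero. The integral of its product with $e_i$ is therefore at most $\delta^2$ times the oscillation of $e_i$ there. Summing over the cells that meet a unit box and integrating over lines bounds the sum of (10) by $C(\delta^2+\eta^2)$. Apply Lemma III.1. ∎

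*Proof of Proposition IV.2.* Fix a cell $q$ and put $Y_x(u)=Q(x,u)-Q(x_q,u)$. For $x\in q$, its first two derivatives in $u$ are bounded by $C\delta$. Let $x,x'\in q$, with maximizers $u=u(x)$ and $u'=u(x')$. Then
$$\begin{aligned}\Delta_w(x,u')+\Delta_w(x',u)&=Y_x(u)-Y_x(u')+Y_{x'}(u')-Y_{x'}(u)\\&\le\big(\nabla Y_x(u)-\nabla Y_{x'}(u')\big)\cdot(u-u')+C_1\delta|u-u'|^2.\end{aligned}$$
Define the bounded map $\psi(x)=\delta^{-1}\nabla Y_x(u(x))+(C_1+1)u(x)\in\mathbb R^m$. The inequality $a\cdot a'\le|a+a'|^2/4$ gives
$$\Delta_w(x,u(x'))\le\tfrac\delta4|\psi(x)-\psi(x')|^2.$$
A $\sqrt{c\varepsilon/\delta}$-net of $\psi(q)$ thus yields inputs $u_1,\dots,u_J$, with $J\le C(1+\delta/\varepsilon)^{m/2}$, such that at each point of $q$ one of them has loss at most $c\varepsilon$.

Replace each $Q(\cdot,u_i)$ by its affine Taylor approximation at $x_q$. The error is at most $C\delta^2\le C\varepsilon^{4/3}$. Round the inputs and the affine coefficients to accuracy $\varepsilon^2$, and at each state use the input with the highest affine score. The loss is at most $c\varepsilon+C\varepsilon^{4/3}$. There are at most $(C/\varepsilon^2)^{J(m+n+1)}$ controllers of this form, independently of $w$. Apply Lemma III.1 with $c$ small. ∎

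*Proof of Proposition IV.3.* The set $F(q\times\mathcal U)$ has diameter at most $C\delta$ in $p$ and at most $C$ in $\theta$. Expand $w$ in a Taylor series in the real coordinates, about a point of this set, and in a Fourier series in the angles. By (6) and the Fourier transform of the Gaussian, each term is bounded by a product of one factor per coordinate. The factor of index $l$ is

- $(C\delta)^l/\sqrt{l!}$ for a position;
- $C^l/\sqrt{l!}$ for a velocity;
- $e^{-\sigma^2l^2/2}$ for an angle.

Each of these sequences has a bounded sum. For the tails, use
$$\sum_{l\ge l_0}\frac{a^l}{\sqrt{l!}}\le\big(a\sqrt{e/l_0}\big)^{l_0}\sum_{l\ge0}\frac{a^l}{\sqrt{l!}}.$$
Since $\log t\le\sqrt t$, we have $\sqrt\kappa/\delta\ge(L/\delta)^{1/4}$. For $l_0=\lceil C'\kappa\rceil$ with $C'$ large, the position tail is therefore at most $C(L/\delta)^{-l_0/4}\le C\varepsilon^3$. The same calculation with $\delta=1$ truncates a velocity at $CL/\log L$. An angle can be truncated at $|l|\le C\sqrt L$.

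Thus, on $F(q\times\mathcal U)$, every $w\in\mathcal K$ is within $\varepsilon^2$ of a fixed linear space of dimension at most $CD$. The supremum-norm ball of radius two in that space has an $\varepsilon^2$-net with at most $(5/\varepsilon^2)^{CD}$ elements. For each element $\tilde w$, store a maximizer of $\tilde w(F(x,\cdot))$. One of these controllers has loss at most $4\varepsilon^2$ for $w$ throughout $q$. Apply Lemma III.1. ∎

### C. Proofs for Section V

*Proof of Lemma V.1.* Put $\zeta_i=\beta\sin(\theta_i/\beta)$. For $\Theta=\mathbb T^m$, take $\beta=1$. Otherwise take $\beta=R_0h$, where $R_0\ge1$ and $g(\mathcal X^\circ\times\mathcal U)\subseteq[-R_0,R_0]^m$. On $g(\mathcal X^\circ\times\mathcal U)$, the vector $\zeta$ is bounded independently of $h$, and
$$|z_i(\theta)-z_i(\theta')|\le(2/r_0)|\zeta_i(\theta)-\zeta_i(\theta')|.\tag{11}$$
In the Euclidean case, this follows from $\cos(\theta_i/\beta)\ge1/2$.

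In the coordinates $\zeta$, the selected points have the form $(t_j,s_{j_2},\dots,s_{j_m})$. By (11), the numbers $s_0,\dots,s_{h-1}$ are $c/h$-separated. So are the $h$ numbers $t_j$ that share a given $j'=(j_2,\dots,j_m)$. Let $\mathcal L_{j'}$ be the tensor Lagrange basis on $\{s_0,\dots,s_{h-1}\}^{m-1}$, equal to $1$ if $m=1$. Define
$$\Pi(\zeta)=\sum_{j'}\mathcal L_{j'}(\zeta_2,\dots,\zeta_m)\prod_{j_1}(\zeta_1-t_{(j_1,j')}),\qquad P_\omega=\Pi^2+\sum_{i=2}^m\prod_l(\zeta_i-s_l)^2.$$
The polynomial $P_\omega$ has the required zeros and has degree at most $2h$ in each variable. The absolute values of the coefficients of $\Pi$ and $P_\omega$ sum to at most $(2h)^{Ch}$. Expanding the sines into exponentials gives
$$\|P_\omega\|_*\le(2h)^{Ch}\beta^{2mh}e^{4m\sigma^2h^2/\beta^2},$$
which has the stated order in both cases.

A monic polynomial of degree $h$ with $c/h$-separated real roots has modulus at least $(c/2h)^{h-1}$ times the distance to its nearest root. Suppose $P_\omega=\eta^2$ with $\eta\ge0$. Then $(\zeta_2,\dots,\zeta_m)$ is within $(2h)^{Ch}\eta$ of a grid point, indexed by some $j'$. Moving to that grid point changes $\Pi$ by at most $(2h)^{Ch}\eta$. Hence $|\prod_{j_1}(\zeta_1-t_{(j_1,j')})|\le(2h)^{Ch}\eta$, and $\zeta_1$ is within $(2h)^{Ch}\eta$ of one of these roots. Inequality (11) completes the proof. ∎

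*Proof of Lemma V.2.* Put $y=y(f(x))$. Completing the square in (5) gives
$$W_\omega=|y|^2/\tau-E(\theta),\qquad E(\theta)=P_\omega(\theta)/\Lambda+\tau|Rz(\theta)-y/\tau|^2.$$
We have $|Rz^{j,a}-Rj/h|\le\mu/10$. The point $\theta^{j,\omega_j}$ is attainable from $x$, and $E\le\tau\mu^2/25$ there.

Suppose that $u$ has loss below $\tau\mu^2/5$, and let $\theta=g(x,u)$. Then $E(\theta)<\tau\mu^2/4$. This implies $|Rz(\theta)-y/\tau|<\mu/2$ and $P_\omega(\theta)\le\Lambda\tau$. By Lemma V.1, some $j'\in I$ satisfies
$$|z(\theta)-z^{j',\omega_{j'}}|\le\Lambda^{3/2}\tau^{1/2}\le\Lambda^{-3}.$$
It follows that
$$|Rj'/h-Rj/h|\le\mu/10+\sqrt m\,\Lambda^{-3}+\mu/2+\mu/10<\mu.$$
Thus $j'=j$, and $\theta\in T_{j,\omega_j}$. ∎

*Proof of Lemma V.3.* Fix a controller and choose $\omega$ uniformly. Let $Y_j\in[0,1]$ be the fraction of $E_j$ on which the controller does not miss. These variables are independent and have means at most $1/A$. Convexity gives $\mathbb EA^{Y_j}\le1+(A-1)/A\le2$. By Markov's inequality,
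$$\Pr\Big(\sum_jY_j\ge J/2\Big)\le2^JA^{-J/2}.$$
A union bound over the library gives probability at most $(2A^{-1/4})^J\le1/2$. ∎

### D. Proofs of Theorems VI.1 and VI.2 and Corollary VI.3

**Upper bounds.** Proposition IV.1 with $\eta=c\sqrt\varepsilon$ gives the libraries of size $C\varepsilon^{-m/2}$. Propositions IV.2 and IV.3 give the general upper bound in Theorem VI.1, since $(\delta/\varepsilon)^{m/2}\ge D$ when $\delta>\varepsilon^{2/3}$.

For the mean gap, refine the partition to grid size $\min\{\delta,c\sqrt\varepsilon\}$. Each original cell contains at most $C(1+\delta/\sqrt\varepsilon)^n$ new cells. Store all assignments of the $C\varepsilon^{-m/2}$ constant inputs to them. Together with Proposition IV.3, this proves the upper bound in Theorem VI.2.

For the lower bounds, fix a library of size $M$ that achieves the relevant gap $\varepsilon$. When applying Lemma V.3, we shrink the preimages of the test sets to a common volume.

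**A lower bound for all partitions.** For $z^*\in[0,1]^m$, the payoff $W=-|z(\theta)-z^*|^2$ has $\|W\|_*\le C$. Its loss on $\mathcal X^\circ$ is $|z(g(x,u))-z^*|^2$. At each $x$, the library offers at most $M$ values of $z$. Balls of radius $cM^{-1/m}$ around them cover at most half of the unit cube. Averaging over $z^*$ and applying Lemma III.3 gives $cM^{-2/m}\le C\varepsilon$. Hence
$$M_\infty\ge M_1\ge c\varepsilon^{-m/2}.\tag{12}$$

**Fine partitions.** Fix any $b>0$, allow constants to depend on it, and suppose $\delta\le\varepsilon^b$. Then $D\asymp k^m$. In Section V, take $\tau=c_1\delta$ and $\Lambda=\tau^{-1/10}$. Choose $c_1\le1$ so small that (4) applies to the test sets in every cell $q\subseteq\mathcal X^\circ$ with $|f_{\le r}(x_q)-\bar p|\le\tau$. We have $\log A\ge cL$, and $\Lambda\ge\Lambda(h)$ whenever $1\le h\le ck$.

For the worst-case gap, take
$$r=m,\qquad h=\lfloor c_2\min\{\sqrt{\delta/\varepsilon},k\}\rfloor.$$
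If $h=0$, the desired bound has order $L$ and follows from (12). Otherwise, choose a cell $q\subseteq\mathcal X^\circ$ and put $\bar p=f_{\le m}(x_q)$. Suppose $M\le A^{h^m/4}$. By Lemmas V.2 and V.3, there is a word for which every library member loses at least $\tau/(5h^2)$ somewhere in $q$. This loss is at least $c_1\varepsilon/(5c_2^2)$, which contradicts Lemma III.3 for small $c_2$. Therefore $\log M_\infty\ge cLh^m$, as required.

For the mean gap, take
$$r=1,\qquad h=\lfloor c_2\min\{(\delta/\sqrt\varepsilon)^{1/m},k\}\rfloor.$$
Again (12) handles $h=0$. The cube $\mathcal X^\circ$ contains at least $c\delta^{-n}$ cells. By the pigeonhole principle, some $\bar p\in f_1(\mathcal X^\circ)$ satisfies $|f_1(x_q)-\bar p|\le\tau$ for at least $c\delta^{1-n}$ of them. In each such cell, (4) gives $h^m$ test preimages of volume at least $c\delta^nh^{-m}$.

Suppose $M\le A^{h^m/4}$. Apply Lemma V.3 in each of these cells and average over words. For some word, at least half of the cells have the property that every library member misses on volume at least $c\delta^n$. By Lemma V.2, every composite then satisfies
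$$\|\Delta^\pi_{W_\omega}\|_1\ge c\,\delta^{1-n}\delta^n\,\tau h^{-2m}\ge c\,\delta^2h^{-2m}.$$
For small $c_2$, this contradicts Lemma III.3. Therefore $\log M_1\ge cLh^m$, as required.

**Coarse partitions.** It remains to show that $\log M_1\ge cLD$ when $\delta\ge\varepsilon^b$, for one sufficiently small constant $b$. We place independent copies of (5) at many positions. Take
$$r=1,\qquad\Lambda=\varepsilon^{-1/(10n+14)},\qquad h=\lceil c_3k\rceil,\qquad N=\lceil c_3\kappa\rceil.$$
Let $q$ be the cell containing $x^\circ$. The box $B=q\cap\mathcal X^\circ$ has sides at least $\lambda=c\delta$. Choose a product grid of $N^d$ points $p^\iota$, with spacing $c\delta/N$, within distance $c_0\lambda/2$ of $f(x_B)$.

Let $\mathcal L_\iota$ be the tensor Lagrange basis for this grid in the variables $e^{\alpha_0p_i/(3N)}$, and put $\phi_\iota=3\mathcal L_\iota^2-2\mathcal L_\iota^3$. The function $\phi_\iota$ equals one at $p^\iota$, vanishes at the other grid points, and has zero gradient at all grid points. Its exponents lie in $[0,\alpha_0]^d$. The interpolation nodes are bounded and $c\delta/N^2$-separated, so
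$$\sum_\iota\|\phi_\iota\|_*\le(2N/\delta)^{CN}.$$
For $c_3\le1$, we have $2N\le L$ and
$$N\log(2N/\delta)\le(c_3+2b)L+2\log L.$$
We may therefore fix $c_3$ and $b$ so small that $\Lambda(h)$, $N/\delta$, and $\sum_\iota\|\phi_\iota\|_*$ are all at most $\Lambda$.

Let $W_\iota$ be the payoff (5) with base point $p_1^\iota$ and its own word. Then $W=\sum_\iota\phi_\iota W_\iota$ is admissible, and $\|W\|_*\le C\Lambda$. Extend each test set of $W_\iota$ to $\mathbb R^d$ by imposing $|p_i-p_i^\iota|\le\tau$ for $i\ge2$. The extended sets lie within $C\tau$ of their grid points. Since $\tau=\Lambda^{-10}\ll\delta/N$, all $J=N^dh^m$ of them are disjoint. By (4), their preimages in $B$ have volume at least
$$c\delta^m\tau^dh^{-m}\ge c\Lambda^{-10n}.$$

On a test set belonging to $\iota$, Taylor's theorem for the functions $\phi_{\iota'}$ gives, uniformly in $\theta$,
$$|W-W_\iota|\le C\Lambda\tau^2\le\tau\mu^2/20,$$
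where we used $\mu\ge1/\Lambda$. By Lemma V.2, a miss has $W$-loss at least $\tau\mu^2/10\ge\Lambda^{-12}/10$.

If $M\le A^{J/4}$, Lemmas V.3 and III.3 now imply
$$c\Lambda^{-10n-12}\le C\Lambda\varepsilon=C\Lambda^{-10n-13},$$
which is false for small $\varepsilon$. Hence $\log M_1\ge(J/4)\log A\ge cLD$. Using this value of $b$ for the fine partitions proves both theorems. ∎

**The corollary.** Since $D\ge k^m\to\infty$, the theorems give both polynomiality criteria. The choice $\delta=c\varepsilon$ attains the first infimum up to a constant. For a large constant $C'$, the matching lower bound follows from (12) when $\delta\le C'\varepsilon$. When $\delta>C'\varepsilon$, Theorem VI.1 gives $M_\infty\ge\varepsilon^{-n-m/2}$. The second infimum follows in the same way from Theorem VI.2, with threshold $C'\sqrt\varepsilon$. ∎

### E. Proofs of Theorem VI.4 and Proposition VI.5

*Proof of Theorem VI.4.* (a) The lower bounds are inherited. For the upper bounds, take a library $\{\pi_i\}$ with mean gap $\varepsilon/2$. There is a compact set that contains the trajectory through time $H$ with probability at least $1-\varepsilon/4$, uniformly over control laws and initial states in $\mathcal X_0$. On its intersection with $\mathcal X$, approximate each $\pi_i$ in $L^1$ by a ReLU network $\tilde\pi_i$, representing angles in $[0,2\pi)$. Clipping the output to $\mathcal U$ is also a ReLU operation.

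For a uniform initial state, every $x^{(t)}$ has a bounded density. The next-state laws under inputs $u$ and $u'$ differ in total variation by at most $C|u-u'|$. Couple the two closed loops step by step, using the same assignment of indices to cells. Their mean success probabilities differ by at most
$$\varepsilon/4+CH\sum_i\|\pi_i-\tilde\pi_i\|_{L^1}.$$
Sufficiently accurate networks make this at most $\varepsilon/2$ for all tasks. Replacing $\varepsilon$ by $\varepsilon/2$ changes only the constants in Theorem VI.2.

(b) Let $B=q\cap\mathcal X^\circ$ as above, and take $\tau=c_1\delta\le1/8$. Define
$$y(p)=e^{\alpha_0(p_1-f_1(x_B))}-1,\qquad W=-z_1^2(1-z_1)^2+2yz_1-\tau z_1^2.$$
Then $\|W\|_*\le C$, and maximizing $W$ amounts to minimizing $E=z_1^2(1-z_1)^2+\tau(z_1-y/\tau)^2$. For small $c_1$, the box $B$ contains a path on which $y(f(x))/\tau$ increases from zero to one.

Suppose that a continuous controller has loss below $\tau/4$ on this path. The minimum of $E$ is zero at both ends, so the controller produces $z_1<1/2$ at the start and $z_1>1/2$ at the end. It therefore produces $z_1=1/2$ somewhere. At that point $E\ge1/16$, whereas one of the attainable values $z_1\in\{0,1\}$ gives $E\le\tau/4$. The loss is at least $1/16-\tau/4\ge\tau/4$, a contradiction. Lemma III.3 now gives the claim. ∎

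*Proof of Proposition VI.5.* Only the lower bound needs proof. The function $v$ in Lemma III.3 is $C$-Lipschitz. By (6) and (9), so is the corresponding fixed point $\gamma$. Let $\bar\gamma$ be its cellwise average. Form $G$ by including each cell independently with probability $\bar\gamma$.

Put $\psi=1-S_t^\gamma$. On each cell, $\bar\gamma-\gamma$ has mean zero and size $O(\delta)$, while $\psi\,\varphi(\cdot-y)$ oscillates by $O(\delta)$. Thus $|K[(\bar\gamma-\gamma)\psi]|\le C\delta^2$.

The function $K[(\mathbf 1_G-\bar\gamma)\psi]$ and its derivatives through order $n$ are sums of $O(\delta^{-n})$ independent centered terms of size $O(\delta^n)$. Their variances are $O(\delta^n)$. By the Sobolev inequality, the expected supremum of its absolute value on the compact set $F(\mathcal X\times\mathcal U)$ is at most $C\delta^{n/2}$.

Let $e_t=\mathbb E\sup|Q_t^{\mathbf 1_G}-Q_t^\gamma|$, with $e_H=0$. Since $n\ge3$, identity (8) gives $e_{t-1}\le C\delta^{3/2}+\rho e_t$. Some union of cells therefore realizes $(Kv)\circ F$ within $C\delta^{3/2}$. For the restricted tasks, Lemma III.3 holds with $\eta+\delta^{3/2}$ in place of $\eta$ in its conclusion.

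The worst-case argument for fine partitions produces a loss of at least $c\delta/h^2\ge c\delta/L$. This dominates $\delta^{3/2}$ because $\delta\le\varepsilon^b$, so that argument is unaffected. It uses (12) only when $\delta\le C\varepsilon$. In that range $\delta^{3/2}\le\varepsilon$, and the proof of (12) is unaffected as well. ∎
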